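# Nonlinear β-VAEs and PCA: Sharp Stability and Eigenvalue Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear β-VAEs align their latent axes with the principal components of the data. We determine how firmly this alignment is held when the encoder and decoder are arbitrary measurable maps. If the latent space has room for all active components, the distance to PCA is controlled by the excess loss and the non-Gaussianity of the data. For Gaussian data we compute the sharp stability constant. At small β, **its order depends on how well the ratios of the covariance eigenvalues are approximated by rationals**. The order is $\beta$ for affine perturbations. For nonlinear perturbations it is $\beta^{8/5+o(1)}$ for almost every spectrum, and $\beta^2$ exactly when some ratio is rational. We also compute the response of optimal models to perturbations of the data that preserve the covariance. Linear VAEs do not react to these. Nonlinear VAEs can amplify their squared size by a factor of order at least $\beta^{-1/3}$, and the largest factor is $\beta^{-3/5+o(1)}$ for almost every spectrum.

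## 1 Introduction

Principal component analysis (PCA) is the classical way to choose coordinates for unlabeled data. Variational autoencoders (VAEs) make a similar choice, because their diagonal posterior breaks the rotational symmetry of the prior.

Zietlow, Rolínek and Martius (2021, Theorem 1) formalize this for linear models and a simplified objective. In an optimal decoder, the left singular vectors are the principal directions and the right singular vectors form a signed permutation. Their experiments show that small changes to a dataset can destroy the alignment of a nonlinear model. The linear theorem cannot quantify this effect, since a linear VAE sees only the covariance.

We treat the full objective with no restriction on the networks and prove three results.

1. Nearly optimal models on nearly Gaussian data are close to PCA. For Gaussian data we find the sharp constant (Theorem 1).
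2. The eigengap condition $\lambda_i\ne\lambda_j$ is the first of an infinite family of non-resonance conditions $n_1\lambda_j\ne n_2\lambda_i$. Together they determine the order of that constant (Theorem 2).
3. Near-resonances make optimal models sensitive to perturbations that leave PCA unchanged (Theorem 3).

## 2 Related work

Three lines of work are relevant.

**Linear VAEs.** Dai et al. (2018) connect affine decoders to probabilistic PCA. Lucas et al. (2019) show, for the full objective, that the optimal linear decoder has the scaled principal components as its columns. Wang and Ziyin (2022) describe the optima and their collapse for general β. These are the strongest linear forms of the theorem known to us.

**Nonlinear VAEs.** Rolínek et al. (2019) and Reizinger et al. (2022) show that diagonal posteriors favor decoder Jacobians with orthogonal columns. Buchholz et al. (2022) study measure-preserving deformations of such maps through linearized equations. Li (2026) uses Hermite modes to study instabilities of collapsed latent coordinates.

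The closest result is due to Shekhovtsov et al. (2022): a Gaussian VAE with fixed decoder noise and an exactly tight evidence lower bound is linear. Combined with the linear theory and the Gaussian rate–distortion function, this identifies the *exact* minimizers on Gaussian data. We do not claim that consequence as new. Their approximate version assumes finite spaces and posteriors bounded below. To our knowledge, the sharp constant, its arithmetic dependence on the spectrum and the response law are new.

**Stability and small divisors.** Combining compactness with a spectral gap is the method of Bianchi and Egnell (1991). We control perturbations that are large on small sets by the hypercontractive inequality of Nelson (1973). The resonances are analogous to those found by Bourgin and Duffin (1939) for the wave equation on a rectangle.

## 3 Background

### 3.1 The Objective

Let $X\in\mathbb R^d$ be centered. We use principal coordinates, so its covariance is $C=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. A *model* consists of an encoder $q(\cdot|x)=\mathcal N(\mu(x),\operatorname{diag}\sigma^2(x))$ on $\mathbb R^m$ and a decoder $f:\mathbb R^m\to\mathbb R^d$. The maps $\mu$, $\sigma>0$ and $f$ are only assumed to be Borel. With $z\sim q(\cdot|X)$, the loss is

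$$L=\mathbb E|X-f(z)|^2+\beta\,\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\,\|\,\mathcal N(0,I)\big).$$

Put $s=\beta/2$. Except in Proposition 1, we assume

$$\lambda_1>\dots>\lambda_k>s>\lambda_{k+1}\ge\dots\ge\lambda_d\ge0,\qquad 1\le k\le m.\tag{A}$$

The case $k=d$ is allowed.

### 3.2 The PCA Model

For $i\le k$, let $p_i=s/\lambda_i$ and

$$f^*_i(z)=\sqrt{\lambda_i-s}\;z_i,\qquad \mu_i^*(x)=\frac{\sqrt{\lambda_i-s}}{\lambda_i}\,x_i,\qquad \sigma_i^{*2}=p_i .$$

For $i>k$, let $f_i^*=0$, $\mu_i^*=0$ and $\sigma_i^*=1$. The loss of this model is

$$L^*=\sum_{i\le k}s(1-\log p_i)+\sum_{i>k}\lambda_i.$$

### 3.3 Quantifying Alignment

We measure the distance of a decoder from PCA by

$$\Delta(f)=\min_\Pi\ \mathbb E\min\big(1,|f(\Pi Z)-f^*(Z)|^2\big),\qquad Z\sim\mathcal N(0,I_m),$$

where $\Pi$ ranges over signed permutation matrices. We measure non-Gaussianity by $J=\mathrm{KL}(\operatorname{law}X\,\|\,\mathcal N(0,C))$.

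## 4 Methods

All proofs are in the supplementary material.

### 4.1 Connection to PCA

For a nonzero $n\in\mathbb N_0^k$, let $B_i\sim\operatorname{Bin}(n_i,p_i)$ be independent. For $n_i>0$, let $\bar B_i$ be $B_i$ standardized to mean zero and variance one. With $\mathcal E=\{e_i,2e_i:i\le k\}$, define the matrix

$$(G_n)_{ij}=\mathbb E\big[\bar B_i\bar B_j\,\mathbf 1\{B\notin\mathcal E\}\big],\qquad i,j\in\operatorname{supp}n .$$

**Theorem 1 (Nonlinear VAEs perform PCA, with the sharp constant).** *Assume (A).*

*(a) There is $c=c(C,\beta,m)>0$ such that, for all centered data with covariance $C$ and all models,*

$$L-L^*+2\beta J\ \ge\ c\,\Delta(f).$$

*If $f$ is affine, the term $2\beta J$ can be omitted.*

*(b) For Gaussian data, the constant*

$$\kappa=\lim_{\delta\downarrow0}\ \inf\Big\{\frac{L-L^*}{\Delta(f)}:\ L\le L^*+\delta,\ \Delta(f)>0\Big\}$$

*is the smallest eigenvalue of the operator $G$ in (3). If $\operatorname{rank}C=k$, and either $m=k$ or $\beta\le\lambda_k/2$, then*

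$$\kappa=\min_{n\ne0}\lambda_{\min}(G_n).$$

The affine case of (a) applies to every dataset satisfying (A), including finite ones, and recovers the conclusion of the linear theorem. In (b), the outcomes $e_i$ and $2e_i$ are the parts of a decoder perturbation that the encoder absorbs through its $i$th mean and variance.

### 4.2 Resonances

We now fix $C$ and let $\beta\to0$. The constants in $\lesssim$ and $\asymp$ do not depend on β.

Say that $C$ has *type* $e\ge0$ if $|n_1\lambda_j-n_2\lambda_i|\gtrsim(n_1+n_2)^{-1-e}$ for all $i<j\le k$ and all integers $n_1,n_2\ge1$. Call $C$ *typical* if it has type $e$ for every $e>0$. Almost every spectrum is typical. By Roth's theorem, so is every spectrum whose ratios are irrational algebraic numbers. Quadratic irrational ratios give type $0$ (see Schmidt, 1980).

**Theorem 2 (Stability depends on the eigenvalue ratios).** *Let $C$ have rank $k$, with $2\le k\le m$ and distinct positive eigenvalues. As $\beta\to0$, we have $\kappa\asymp\beta\,\Psi(\beta)$, where*

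$$\Psi(\beta)=\min_{i<j\le k}\ \min_{n_1,n_2\ge1}\left[\frac{(n_1\lambda_j-n_2\lambda_i)^2}{n_1+n_2}+\beta(n_1+n_2)^2\right].$$

*In particular:*

1. *Always $\beta^2\lesssim\kappa\lesssim\beta^{3/2}$.*
2. *We have $\kappa\asymp\beta^2$ if and only if some ratio $\lambda_i/\lambda_j$ with $i<j\le k$ is rational.*
3. *If $C$ is typical, then $\kappa=\beta^{8/5+o(1)}$. If $C$ has type $0$, then $\kappa\asymp\beta^{8/5}$.*

Affine perturbations correspond to $|n|=\sum_in_i\le2$, where the smallest eigenvalue has order β (Lemma 4). The linear analysis therefore overestimates stability by an unbounded factor for every such spectrum. It can also rank spectra incorrectly. The spectrum $(2,1)$ has $\kappa\asymp\beta^2$, whereas $(\sqrt2,1)$ has a smaller eigengap and $\kappa\asymp\beta^{8/5}$.

The following picture explains the first term of Ψ and is not used in the proofs. Let $H_n$ be the orthonormal Hermite polynomials in two variables. The vector field

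$$V=(\sqrt{n_2}\,H_{n-e_1},\,-\sqrt{n_1}\,H_{n-e_2})$$

preserves the Gaussian prior to first order. For the decoder $C^{1/2}(z+\varepsilon V(z))$, the inner product of the Jacobian columns is $\varepsilon(n_2\lambda_1-n_1\lambda_2)H_{n-e_1-e_2}+O(\varepsilon^2)$. For $n=(1,1)$, the field is a rotation and the coefficient is the eigengap. At a resonance, the field mixes the latent coordinates while preserving both the distribution and orthogonality to first order.

### 4.3 Dataset Perturbations

Call $h$ *admissible* if it is bounded, has norm one in $L^2(\mathcal N(0,C))$, and is orthogonal to all polynomials of degree at most two. Let $X_\varepsilon$ have density $1+\varepsilon h$ with respect to $\mathcal N(0,C)$. It has mean zero and covariance exactly $C$, so the optimal linear model does not depend on ε.

**Theorem 3 (Amplification of perturbations invisible to PCA).** *Let $C$ be as in Theorem 2 and let $\beta<2\lambda_k$. For each admissible $h$ there is a number $\chi(h)$ such that every family of models for $X_\varepsilon$ with $L\le\inf L+o(\varepsilon^2)$ satisfies*

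$$\Delta(f_\varepsilon)=\chi(h)\,\varepsilon^2+o(\varepsilon^2)\qquad(\varepsilon\to0).$$

*Let $\Gamma=\sup_h\chi(h)$. As $\beta\to0$,*

$$\beta^{-1/3}\lesssim\Gamma\lesssim1/\Psi(\beta).$$

*If $C$ is typical, then $\Gamma=\beta^{-3/5+o(1)}$. If $C$ has type $0$, then $\Gamma\asymp\beta^{-3/5}$.*

Talagrand's (1996) inequality $W_2^2\le2\lambda_1J$ shows that $X_\varepsilon$ can be produced by moving Gaussian samples a mean squared distance of at most $(\lambda_1+o(1))\varepsilon^2$. For small β, **the optimal decoder can move much farther than the data**.

### 4.4 The Role of the Latent Dimension

Assumption (A) requires $\lambda_{m+1}<\beta/2$ when $m<d$. The linear theory needs no such condition. For nonlinear models it is necessary up to a factor of two.

**Proposition 1.** *For Gaussian data with $\lambda_1\ge\dots\ge\lambda_{m+1}>\beta$, the PCA model with $k=m$ does not minimize $L$.*

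## 5 Conclusion

The alignment of β-VAEs with PCA persists for unrestricted models near Gaussian data, but it is much weaker than the linear theory suggests. Its strength is set by rational approximations to the eigenvalue ratios.

The global constant in Theorem 1(a) comes from compactness and is not explicit. The sharp results take the excess loss or the perturbation to zero before $\beta\to0$. Their analogues at finite amplitude, and around data far from Gaussian, remain open.

# Supplementary Material

## A Proofs

### A.1 The Formal Setting

**Coordinates.** Write the data as $x_i=\sqrt{\lambda_i}\,u_i$. If $\lambda_i=0$, let $u_i$ be an independent standard normal dummy variable, which the encoder ignores.

From now on, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to independent standard normal vectors $U\in\mathbb R^d$ and $\eta\in\mathbb R^m$. We write γ for a standard normal density and $H_n$ for the orthonormal Hermite polynomials. For $i\le k$, put $\tau_i=\sqrt{p_i}$, $\rho_i=\sqrt{1-p_i}$, $\theta_i=1$ and

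$$Z_i=\rho_iU_i+\tau_i\eta_i,\qquad \xi_i=\tau_iU_i-\rho_i\eta_i .$$

For $i>k$, put $Z_i=\eta_i$, $\xi_i=U_i$ and $\theta_i=\lambda_i/s<1$. Then $(Z,\xi)$ is standard normal in $\mathbb R^{m+d}$. With $x=C^{1/2}U$, the law of $Z$ given $U$ is $q^*(\cdot|x)$, and $x_i-f_i^*(Z)=\sqrt{s\theta_i}\,\xi_i$.

Suppose $J<\infty$, and let $e^{y_0}$ be the density of $u$ relative to γ. We allow $y_0=-\infty$. An encoder gives η a conditional law $\mathcal N(a(U),\operatorname{diag}e^{\sqrt2\,b(U)})$. Write $y=(y_0,a,b)$ and $f=f^*+\sqrt s\,g$. Throughout, $y$ is evaluated at $U$ and $g$ at $Z$. Define

$$\dot R_y=y_0+\sum_i\big(a_iH_1(\eta_i)+b_iH_2(\eta_i)\big),\qquad \dot S_g=\sum_j\sqrt{\theta_j}\,g_j\xi_j,$$

$$R=e^{y_0}q/q^*,\qquad S=\exp\big(\dot S_g-\tfrac12|g|^2\big).$$

**The excess loss.** We have $|x-f|^2-|x-f^*|^2=-\beta\log S$. Since $\xi_i^2+Z_i^2=U_i^2+\eta_i^2$ for $i\le k$,

$$|x-f^*(Z)|^2+\beta\log\frac{q^*(Z|x)}{\gamma(Z)}=\sum_{i\le k}s(U_i^2-\log p_i)+\sum_{i>k}x_i^2 .$$

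The right side does not involve $Z$, and its mean under the data is $L^*$. With $\Phi(R,S)=R\log(R/S)-R+S$, it follows that

$$D:=\frac{L-L^*}{\beta}+J=\mathbb E\Big[R\log\frac RS\Big]=\mathbb E\,\Phi(R,S)+\mathbb E(1-S).\tag1$$

Both terms on the right are nonnegative, because $\Phi\ge(\sqrt R-\sqrt S)^2$ and

$$\mathbb E[S|Z]=\exp\Big(-\tfrac12\sum_j(1-\theta_j)g_j^2\Big).$$

**The second variation.** Let

$$\mathcal Q(y,g)=\|\dot R_y-\dot S_g\|^2+\sum_j(1-\theta_j)\|g_j\|^2=\|y\|^2-2\langle\dot R_y,\dot S_g\rangle+\|g\|^2 .$$

For bounded $y$ and $g$, Taylor's formula and dominated convergence in (1) give

$$2D(\varepsilon y,\varepsilon g)=\varepsilon^2\mathcal Q(y,g)+o(\varepsilon^2).\tag2$$

This remains true if $\varepsilon y_0$ is replaced by $\log(1+\varepsilon y_0)$.

Let $Tg$ be the orthogonal projection of $\dot S_g$ onto $\{\dot R_y:y\in L^2,\ y_0=0\}$. Completing the square gives

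$$\mathcal Q(y,g)=\|\dot R_{(0,a,b)}-Tg\|^2+\langle g,Gg\rangle-2\langle y_0,\dot S_g\rangle+\|y_0\|^2,\qquad G=I-T^*T.\tag3$$

The function $Tg$ does not depend on the dummy variables. Let $\kappa_0\le1$ be the bottom of the spectrum of $G$. Lemma 1 shows that $\kappa_0$ is a positive eigenvalue, so $\|T\|<1$. For $y_0=0$ we have $\mathcal Q\ge(1-\|T\|)(\|y\|^2+\|g\|^2)$. The triangle inequality then gives, for all $y$ and $g$ in $L^2$,

$$\mathcal Q(y,g)+\|y_0\|^2\ge c\,(\|y\|^2+\|g\|^2).\tag4$$

**Hermite blocks.** Consider one coordinate $i\le k$ and drop its index. Let $\pi(l)=\binom nlp^l(1-p)^{n-l}$. Then

$$\begin{aligned}H_n(Z)&=\sum_l\sqrt{\pi(l)}\,H_{n-l}(U)H_l(\eta),\\ H_{n-1}(Z)\,\xi&=\sum_l\sqrt{\pi(l)}\,\frac{np-l}{\sqrt{np(1-p)}}\,H_{n-l}(U)H_l(\eta).\end{aligned}\tag5$$

The first line is the Hermite addition formula. To get the second, put $(\rho,\tau)=(\cos\phi,\sin\phi)$ and differentiate in φ, using $\partial_\phi Z=-\xi$ and $H_n'=\sqrt n\,H_{n-1}$.

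For a nonzero $n\in\mathbb N_0^k$, let $\mathcal V_n$ consist of the maps with $g_j=w_jH_{n-e_j}(Z_1,\dots,Z_k)$ for $j\in\operatorname{supp}n$, and $g_j=0$ otherwise. Put

$$\nu_j=n_jp_j,\qquad\nu=\sum_j\nu_j,\qquad c_j=\frac{w_j}{\sqrt{\nu_j(1-p_j)}},\qquad\bar c=\sum_jc_j\nu_j,$$

where $j$ ranges over $\operatorname{supp}n$. For $g\in\mathcal V_n$, formula (5) gives

$$\dot S_g=\sum_{l\le n}\sqrt{\mathbb P(B=l)}\,(\bar c-c\cdot l)\,H_{n-l}(U)H_l(\eta).\tag6$$

The projection keeps exactly the terms with $l\in\mathcal E$. Therefore

$$\langle g,Gg\rangle=w^\top G_nw=\sum_{l\notin\mathcal E}\mathbb P(B=l)\,(c\cdot l-\bar c)^2.\tag7$$

Finally, we measure the size of a general perturbation by

$$\omega^2=\mathbb E\min(1,|y|^2)+\mathbb E\min(1,|g|^2).$$

Note that $\Delta(f)\le\max(1,s)\,\omega^2$. Relabeling the latent coordinates by a signed permutation changes neither $L$ nor Δ.

### A.2 Proof of Theorem 1

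Consider any sequence of data laws and models with $D+J\to0$. By Lemma 2, we may relabel so that $\omega\to0$. We also have

$$J=\mathbb E\,\Phi(e^{y_0},1)\ge c\,\mathbb E\min(1,y_0^2).$$

Combining this with Lemma 3 and (4) shows that eventually

$$D+J\ge c\,\omega^2.\tag8$$

**Part (a).** We may assume $J<\infty$. The left side of the claimed inequality is $\beta(D+J)$. If the claim failed, there would be a sequence with $(D+J)/\Delta\to0$. Since $\Delta\le1$, it would have $D+J\to0$, contradicting (8).

If $f$ is affine, minimizing the loss at a point $x$ over $\mu(x)$ and $\sigma(x)$ gives a quadratic polynomial in $x$. Hence $\inf_qL$ depends on the data only through $C$. We may therefore compute it for Gaussian data, where $J=0$.

**Part (b).** Now $y_0=0$ and $L-L^*=2sD$. Take a sequence with $D\to0$, relabeled as above. Apply Lemma 3 with $M=\max(1,1/s)$. By (3), $\mathcal Q(\hat y,\hat g)\ge\kappa_0\|\hat g\|^2$, so

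$$2sD\ge\kappa_0\Delta(f)-o(\omega^2).$$

By (8), the error is $o(D)$. Thus $\kappa\ge\kappa_0$.

Conversely, take bounded $y=(0,a,b)$ and bounded $g\ne0$. For small ε,

$$\Delta(f^*+\varepsilon\sqrt s\,g)=s\varepsilon^2\|g\|^2.$$

Indeed, signed permutations that fix $f^*$ all give this value, and the others give values bounded away from zero. By (2), $\kappa\le\mathcal Q(y,g)/\|g\|^2$. Bounded functions are dense in $L^2$, so (3) gives $\kappa\le\kappa_0$.

Suppose now that $\operatorname{rank}C=k$. The components $g_j$ with $j>k$ are annihilated by $T$. The remaining space is the orthogonal sum of the blocks $\mathcal V_n\cdot H_{n'}(Z_{k+1},\dots,Z_m)$. By (6), different blocks have orthogonal images under $T$, so $G$ preserves each block. If $m=k$, formula (7) finishes the proof.

If $n'\ne0$, only the term $l=0$ of (6) can survive the projection. When $\beta\le\lambda_k/2$, all $p_j\le1/4$, and on such a block

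$$\|Tg\|^2\le\mathbb P(B=0)\,\bar c^{\,2}\le\tfrac43\nu e^{-\nu}|w|^2\le\tfrac12\|g\|^2.$$

Since $G_{e_1}=p_1\le1/4$, these blocks do not attain the minimum. ∎

### A.3 Proof of Theorem 2

Taking $n_1=n_2=1$ shows that $\Psi\lesssim1$. A minimizing pair in Ψ therefore has $n_1+n_2\lesssim\beta^{-1/2}$, so its block has $\nu\to0$.

For $n$ supported on $\{i,j\}$, we have

$$\nu\asymp\beta|n|,\qquad|\nu_i-\nu_j|\asymp\beta\,|n_i\lambda_j-n_j\lambda_i|.\tag9$$

By Lemma 4, the minimum of $\lambda_{\min}(G_n)$ over such blocks with $\nu\le\nu_*$ has order $\beta\Psi$. All other blocks have $\lambda_{\min}(G_n)\gtrsim\beta\gtrsim\beta\Psi$. Hence $\kappa\asymp\beta\Psi$.

For a pair $(n_1,n_2)$, write $N=n_1+n_2$ and $\Lambda=|n_1\lambda_j-n_2\lambda_i|$. For each large $Q$, Dirichlet's theorem supplies positive integers with

$$N\lesssim Q,\qquad\Lambda\lesssim Q^{-1}.\tag{10}$$

If $C$ has type $e$, this pair also satisfies

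$$N\gtrsim Q^{1/(1+e)},\qquad\Lambda\gtrsim Q^{-1-e}.\tag{11}$$

1. Clearly $\Psi\ge4\beta$. Taking $Q=\beta^{-1/4}$ in (10) gives $\Psi\lesssim\beta^{1/2}$.
2. A rational ratio gives a fixed pair with $\Lambda=0$, so $\Psi\asymp\beta$. Conversely, if $\Psi\lesssim\beta$, the minimizing pairs have bounded $N$ and $\Lambda\to0$. One of these finitely many pairs has $\Lambda=0$.
3. For type $e$, we have $\Psi\gtrsim\min_N(N^{-3-2e}+\beta N^2)\gtrsim\beta^{(3+2e)/(5+2e)}$. Taking $Q=\beta^{-1/5}$ in (10) and (11) gives $\Psi\lesssim Q^{-2-1/(1+e)}+\beta^{3/5}$. Now set $e=0$ or let $e\downarrow0$. ∎

### A.4 Proof of Theorem 3

**The response.** Fix β and regard $h$ as a function of $U$. Here $y_0=\log(1+\varepsilon h)$ and $J=O(\varepsilon^2)$. By (1), minimizing $L$ is equivalent to minimizing $D$ with this $y_0$.

Define $v_h$ by $\langle v_h,g\rangle=\langle h,\dot S_g\rangle$. Put $g_h=G^{-1}v_h$ and $\mathcal Q_h=1-\langle g_h,Gg_h\rangle$. By (3),

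$$\mathcal Q((h,a,b),g)\ge\mathcal Q_h+\kappa\|g-g_h\|^2,\tag{12}$$

and $\mathcal Q_h\ge0$ is the minimum of the left side. Approximating the minimizer by bounded functions in (2) shows that our models satisfy $2D\le\varepsilon^2\mathcal Q_h+o(\varepsilon^2)$.

After relabeling, (8) gives $\omega=O(\varepsilon)$. Apply Lemma 3 with $M=\max(1,1/s)$. Since $h$ is bounded and $\mathbb P(\mathcal Y)\to0$, we have $\hat y_0/\varepsilon\to h$ in $L^2$. Together with (12), this yields

$$\kappa\,\|\hat g/\varepsilon-g_h\|^2+\varepsilon^{-2}\,\mathbb E[\min(M,|g|^2);\mathcal G]\to0 .$$

As in A.2, the identity permutation eventually attains Δ. The expansion follows, with

$$\chi(h)=s\,\|G^{-1}v_h\|^2.$$

Since $\mathcal Q_h\ge0$, we get $\chi(h)\le s/\kappa$. Hence $\Gamma\lesssim1/\Psi$.

**Lower bounds.** Admissible functions are dense in the unit sphere of the orthogonal complement of the quadratic polynomials. To see this, truncate, correct the finitely many moments by fixed bounded functions, and normalize. The formula for χ is continuous on $L^2$, so $\Gamma\ge\chi(H_n)$ whenever $|n|\ge3$.

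Let $n$ have two nonzero entries, labeled $1,2$ so that $\delta=\nu_1-\nu_2>0$. Suppose $\zeta=\nu^3/\delta^2$ is below a small constant. Note that $\nu\le\zeta$. Put $\pi_0=\sqrt{\mathbb P(B=0)}=1-O(\zeta)$.

For $h=H_n$, formula (6) gives $v_h\in\mathcal V_n$ and $\langle v_h,g\rangle=\pi_0\bar c$. Thus $g_h$ is the minimizer over $\mathcal V_n$ of

$$1-2\pi_0\bar c+w^\top G_nw=(\pi_0\bar c-1)^2+\mathbb P(B=e_1+e_2)(c_1+c_2-\bar c)^2+F_3,$$

where $0\le F_3\lesssim\nu^2|w|^2$ by (17). The trial choice $c_1=-c_2=1/(\pi_0\delta)$ gives the value $O(\nu^2+\nu^3/\delta^2)=O(\zeta)$.

Since $\mathbb P(B=e_1+e_2)\gtrsim\nu_2^2$, the minimizer has $\bar c=1+O(\sqrt\zeta)$ and $\nu_2(c_1+c_2)=O(\sqrt\zeta)$. It follows that

$$\delta c_1=\bar c-\nu_2(c_1+c_2)\ge\tfrac12,\qquad\text{so}\qquad\chi(H_n)=s|w|^2\gtrsim\frac{\beta\nu}{\delta^2}.$$

By (9), there is therefore a constant $c>0$ such that

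$$\Gamma\gtrsim N/\Lambda^2\qquad\text{whenever }N\ge3\text{ and }\beta N^3\le c\Lambda^2.\tag{13}$$

For any spectrum, choose $n_1=\lfloor c'\beta^{-1/3}\rfloor$ and $n_2=\lceil n_1\lambda_j/\lambda_i\rceil+1$, with $c'$ small. Then $\Lambda\asymp1$, and (13) gives $\Gamma\gtrsim\beta^{-1/3}$.

For type $e$, take the pair in (10) and (11) with $Q=c'\beta^{-1/(5+2e)}$. It satisfies the condition in (13), so $\Gamma\gtrsim Q^{2+1/(1+e)}$. Setting $e=0$ or letting $e\downarrow0$ matches the upper bound. ∎

### A.5 Proof of Proposition 1

Take $k=m$. The identities (1)–(3) and (5) do not use (A), and now $\theta_{m+1}>2$. Let $g_{m+1}=H_n(Z_1)$, with all other components zero. By (5),

$$\|Tg\|^2=\theta_{m+1}\,\mathbb P\big(\operatorname{Bin}(n,p_1)\in\{1,2\}\big).$$

We can make this probability at least $1/2$. If $p_1\ge1/2$, take $n=1$. Otherwise take $n=\lfloor1/p_1\rfloor\ge2$. Then $\pi(1)\ge(1+1/n)^{-n}$ and $\pi(2)/\pi(1)\ge(n-1)/(2n)$. The sum $\pi(1)+\pi(2)$ is thus at least $5/9$ for $n=2$, at least $9/16$ for $n=3$, and at least $\frac{11}{8}\exp(-1)>\frac12$ for $n\ge4$.

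Hence $\langle g,Gg\rangle<0$. By (3) and density, $\mathcal Q$ is negative at some bounded pair with $y_0=0$. By (2), some model has $L<L^*$. ∎

### A.6 Auxiliary Statements

In Lemmas 1–3, β is fixed and constants may depend on it. Let $\mathcal P=\operatorname{span}\{1,z_i,z_i^2:i\le m\}$. Functions are identified up to null sets.

**Lemma 1 (Spectral gap).** *The operator $T$ is compact, and $\kappa_0>0$.*

*Proof.* The components of $T$ are multiples of the maps $g_j\mapsto\mathbb E[g_j\xi_jH_l(\eta_i)\,|\,U]$ with $l\in\{1,2\}$. By (5), each sends the Hermite basis to an orthogonal family. An image vanishes if the degree in some $Z_r$ with $r>k$ exceeds two. Otherwise its norm decays exponentially in the total degree. So $T$ is compact. Since $\|T\|\le1$, it remains to show that $\ker G=0$.

Suppose $\|Tg\|=\|g\|$. Then $g_j=0$ for $j>k$, and $\dot S_g=\dot R_y$ for some $y$ with $y_0=0$. For almost every $u$, it follows that

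$$\sum_{j\le k}g_j(z)\,\frac{u_j-\rho_jz_j}{\tau_j}\in\mathcal P .$$

Put $r_j=\rho_j/\tau_j$. Using affinely independent values of $u$, we find that $g_j\in\mathcal P$ and $\sum_jr_jz_jg_j\in\mathcal P$. The cubic terms of the last sum must vanish, so $g_j=t_j+\sum_iA_{ji}z_i$. Its mixed terms must also vanish. This gives $A_{ji}=0$ for $i>k$, and $r_jA_{ji}+r_iA_{ij}=0$ for distinct $i,j\le k$.

Next,

$$0=\mathbb E[\dot S_g|U]=\sum_jt_j\tau_jU_j+\sum_{i,j\le k}A_{ji}\rho_i\tau_j(U_iU_j-\mathbf 1_{i=j}).$$

Hence $t_j=A_{jj}=0$ and $r_iA_{ji}+r_jA_{ij}=0$. The numbers $r_i^2=\lambda_i/s-1$ are distinct, so $A=0$. ∎

**Lemma 2 (Compactness).** *If $D+J\to0$ along a sequence, then $\omega\to0$ after relabeling the latent coordinates.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence. By (1), $R-S\to0$ in $L^1$ and $\mathbb E(1-S)\to0$. The latter gives $g_j\to0$ in probability for $j>k$. Since $J\to0$, we also have $e^{y_0}\to1$ in $L^1$.

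Let $\Sigma=\operatorname{diag}(p_1,\dots,p_k,1,\dots,1)$. Put $F_i(z)=\rho_iz_i+\tau_ig_i(z)$ for $i\le k$, and $F_i(z)=\sqrt{\theta_i}\,g_i(z)$ for $i>k$. Consider the Lebesgue densities

$$P^{\rm e}(u,z)=\gamma(u)\,q(z|u),\qquad P^{\rm d}(u,z)=\gamma(z)\,\mathcal N(u;F(z),\Sigma).$$

Relative to the law of $(U,Z)$, they have densities $q/q^*$ and $S/\mathbb E[S|Z]$. Hence $\|P^{\rm e}-P^{\rm d}\|_{L^1}\to0$. One has a fixed $u$-marginal and the other a fixed $z$-marginal, so both sequences are tight.

The set $\{\sigma_i(u)\le t,\ |z_i-\mu_i(u)|\le t\}$ has $P^{\rm e}$-mass at least $\frac12\mathbb P(\sigma_i\le t)$. Its intersection with a fixed cube has volume $O(t)$. The densities $P^{\rm d}$ are uniformly bounded and tight, so

$$\lim_{t\downarrow0}\ \limsup\ \mathbb P(\sigma_i\le t)=0.$$

Translating by $v$ in $z$ changes $P^{\rm e}$ in $L^1$ by at most $|v|/t+2\mathbb P(\min_i\sigma_i\le t)$. Translating by $v$ in $u$ changes $P^{\rm d}$ by $O(|v|)$. By the Kolmogorov–Riesz theorem, both sequences have a common $L^1$ limit along a subsequence.

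Along a further subsequence, the sections converge in $L^1$ for almost every $u$ and for almost every $z$. An $L^1$ limit of Gaussian densities is a nondegenerate Gaussian density, and the parameters converge. Using the same letters for the limits, we obtain

$$\gamma(u)\,\mathcal N(z;\mu(u),\operatorname{diag}\sigma^2(u))=\gamma(z)\,\mathcal N(u;F(z),\Sigma).$$

The rest is the known argument for exact equality (Shekhovtsov et al., 2022; Lucas et al., 2019). Taking logarithms and varying $u$ gives $F_j\in\mathcal P$ and $F^\top\Sigma^{-1}F\in\mathcal P$. The quartic terms must vanish, so $F(z)=Az+F_0$, and $A^\top\Sigma^{-1}A$ is diagonal. The $u$-marginal gives $F_0=0$ and $AA^\top=I-\Sigma$.

Thus the nonzero columns of $\Sigma^{-1/2}A$ are orthogonal eigenvectors of $\Sigma^{-1}-I$, with squared lengths equal to the eigenvalues. The $k$ nonzero eigenvalues are simple. After a signed permutation of $z$, the limit is therefore the law of $(U,Z)$. Convergence of the parameters gives $y\to0$ and $g\to0$ in probability. ∎

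**Lemma 3 (Second-order bound without regularity).** *There are $\alpha\in(0,1)$ and $c>0$ with the following property. For a sequence with $\omega\to0$, put*

$$\mathcal Y=\{|y|>\omega^\alpha\},\quad\mathcal G=\{|g|>\omega^\alpha\},\quad\hat y=y\mathbf 1_{\mathcal Y^c},\quad\hat g=g\mathbf 1_{\mathcal G^c}.$$

*Then $\mathbb P(\mathcal Y)\to0$ and, for every fixed $M\ge1$,*

$$2D\ge\mathcal Q(\hat y,\hat g)+\mathbb E[\min(M,|g|^2);\mathcal G]+c\,\mathbb E[\min(1,|y|^2);\mathcal Y]-o(\omega^2).$$

*Proof.* We may assume $\omega>0$. The pairs $(U_i,Z_i)$ are independent, with correlations at most $\rho_1<1$. With $r=1+\rho_1$, Nelson's inequality states that

$$\mathbb E[\varphi(U)\psi(Z)]\le\|\varphi\|_{L^r}\|\psi\|_{L^r}\qquad\text{for all }\varphi,\psi\ge0.$$

Choose α so that $2(1-\alpha)/r=1+\alpha'$ with $\alpha'>0$. Take $\varphi=\min(1,|y|)$ and $\psi=\min(1,|g|)$. Their $L^r$ norms are at most ω, and $\mathbb P(\mathcal Y),\mathbb P(\mathcal G)\le\omega^{2-2\alpha}$. Hence

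$$\mathbb E[\varphi;\mathcal G],\quad\mathbb E[\psi;\mathcal Y],\quad\mathbb P(\mathcal Y\cap\mathcal G)\ \le\ \omega^{2+\alpha'}.\tag{14}$$

Let $\ell=\log(1/\omega)$ and $\Omega=\{|\eta|\le\ell,\ |\xi|\le\ell\}$. The probability of $\Omega^c$ decays faster than every power of ω. We have

$$\log R=y_0+\tfrac12\sum_i\Big(\eta_i^2-e^{-\sqrt2b_i}(\eta_i-a_i)^2-\sqrt2\,b_i\Big).\tag{15}$$

On $\Omega\setminus\mathcal Y$, this gives $\log R=O(\ell^2\varphi)$ and $\log R-\dot R_y=O(\ell^2\varphi^2)$. On $\Omega\setminus\mathcal G$, the same bounds hold for $\log S$ and $\log S-\dot S_g$, with ψ in place of φ. We bound Φ on three disjoint regions.

*Both perturbations small.* On $\Omega'=\Omega\setminus(\mathcal Y\cup\mathcal G)$, both $R$ and $S$ tend to one uniformly. Thus $2\Phi=(1+o(1))(\log R-\log S)^2$ there. Replacing the logarithms by $\dot R_{\hat y}$ and $\dot S_{\hat g}$ causes an $L^2$ error $O(\ell^2\omega^{1+\alpha})=o(\omega)$.

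Outside $\Omega'$, these two functions have $L^2$ norm $o(\omega)$. On $\Omega^c$, this follows from their bounded fourth moments. On Ω, the function $\dot R_{\hat y}$ vanishes on $\mathcal Y$, and its square has integral $O(\ell^4\omega^{2+\alpha'})$ over $\mathcal G$ by (14). The argument for $\dot S_{\hat g}$ is symmetric. Also,

$$2\,\mathbb E[1-S;\mathcal G^c]=\sum_j(1-\theta_j)\|\hat g_j\|^2+o(\omega^2).$$

Together, these parts of $2D$ contribute $\mathcal Q(\hat y,\hat g)-o(\omega^2)$.

*Large decoder perturbation.* Fix $K\ge M$ and let $\Phi_K=\min(\Phi,K)$. This function is Lipschitz in $R\in[1/2,2]$, uniformly in $S$, because $\partial_R\Phi=\log(R/S)$ is bounded where $\Phi\le K$. By (14),

$$\mathbb E[\Phi(R,S);\mathcal G\setminus\mathcal Y]\ge\mathbb E[\Phi_K(1,S);\mathcal G]-o(\omega^2).$$

Add the remaining term $\mathbb E[1-S;\mathcal G]$ of (1), and consider

$$E_K=\mathbb E[\Phi_K(1,S)+1-S\,|\,Z].$$

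Without the cap, this equals $\mathbb E[-\log S|Z]=|g|^2/2$. If $|g|^2\le2M+2$, the cap removes at most $\mathbb E[\Phi(1,S)^2|Z]/K=O_M(|g|^4/K)$. If $|g|^2>2M+2$, then with conditional probability at least $1/2$ we have $\dot S_g\le0$, and hence $\Phi(1,S)\ge M$. Since $\mathbb E[1-S|Z]\ge0$, both cases give

$$2E_K\ge(1-O_M(1/K))\min(M,|g|^2).$$

The resulting error is $O_M(\omega^2/K)$. Letting $K\to\infty$ after $\omega\to0$ gives the second term of the lemma.

*Large encoder or data perturbation.* Similarly, $\Phi_1$ is Lipschitz in $S\in[1/2,2]$, uniformly in $R\ge0$. So (14) gives

$$\mathbb E[\Phi(R,S);\mathcal Y\setminus\mathcal G]\ge\mathbb E[\Phi_1(R,1);\mathcal Y]-o(\omega^2).$$

We have $\Phi_1(R,1)\ge c\min(1,\log^2R)$. Given $U$, the expression (15) is a quadratic polynomial in η. Its coefficient vector determines $y$ through a map that is smooth near zero and vanishes at zero. Its coefficient norm is therefore at least $c\min(1,|y|)$.

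By compactness, $\mathbb E\min(1,P(\eta)^2)$ is bounded away from zero over polynomials $P$ of degree at most two with coefficient norm one. Scaling gives

$$\mathbb E[\Phi_1(R,1)|U]\ge c\min(1,|y|^2).$$

This also holds where $y_0=-\infty$, since $\Phi(0,1)=1$. Adding the three regions proves the lemma. ∎

**Lemma 4 (Size of the blocks).** *Fix $C$ and let $\beta\le\lambda_k/2$. There is $\nu_*\ge1$, independent of β, such that the following holds uniformly in $n$ and β. If $\operatorname{supp}n=\{i,j\}$ with $i\ne j$ and $\nu\le\nu_*$, then*

$$\lambda_{\min}(G_n)\asymp\frac{(\nu_i-\nu_j)^2}{\nu}+\nu^2.$$

*In all other cases, $\lambda_{\min}(G_n)\gtrsim\beta$.*

*Proof.* Write $F=w^\top G_nw$ and $\boldsymbol\nu^l=\prod_j\nu_j^{l_j}$. We have $|w|^2\asymp\sum_j\nu_jc_j^2$ and $\bar c^{\,2}\lesssim\nu|w|^2$. The binomial probabilities satisfy $\mathbb P(B=l)\le\boldsymbol\nu^l/l!$ for all $l$, and

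$$\boldsymbol\nu^le^{-2\nu}\lesssim\mathbb P(B=l)\lesssim\boldsymbol\nu^le^{-\nu}\qquad(l\le n,\ |l|\le3).$$

The terms omitted from (7) add up to $|w|^2-F\lesssim(1+\nu)^3e^{-\nu}|w|^2$. Choose $\nu_*$ so that $F\ge|w|^2/2$ for $\nu>\nu_*$.

Now let $\nu\le\nu_*$. The term $l=0$ in (7), followed by the triangle inequality, gives

$$\bar c^{\,2}\lesssim F,\qquad\boldsymbol\nu^l(c\cdot l)^2\lesssim F\quad(l\le n,\ l\notin\mathcal E,\ |l|\le3).\tag{16}$$

Since $\sum_{|l|\ge3}l_j^2\boldsymbol\nu^l/l!\lesssim\nu_j\nu^2$, the terms with $|l|\ge3$ satisfy

$$F_3:=\sum_{|l|\ge3}\mathbb P(B=l)(c\cdot l-\bar c)^2\lesssim\nu^2|w|^2.\tag{17}$$

Relabel the support so that $\nu_1\ge\nu_2\ge\cdots$. Each of these numbers is $\gtrsim\beta$. Put $\delta=\nu_1-\sum_{j>1}\nu_j$. Then

$$\bar c=\delta c_1+\sum_{j>1}\nu_j(c_1+c_j).$$

By (16), $\nu_1\nu_j(c_1+c_j)^2\lesssim F$ for $j>1$. It follows that

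$$\delta^2c_1^2\lesssim F,\qquad|w|^2\lesssim\nu_1c_1^2+F/\nu_1.\tag{18}$$

*One index.* Here $\delta=\nu_1$, so (18) gives $F\gtrsim\beta|w|^2$.

*At least three indices.* The identity $2c_1=(c_1+c_2)+(c_1+c_3)-(c_2+c_3)$ and (16) give $\nu_2\nu_3c_1^2\lesssim F$. Either $\delta\ge\nu_1/2$ or $\nu_2\ge\nu_1/(2k)$. In both cases $\beta\nu_1c_1^2\lesssim F$, and (18) gives $F\gtrsim\beta|w|^2$.

*Two indices.* We first show that $\nu_1^3c_1^2\lesssim F$. If $\nu_2\le\nu_1/2$, then $\delta\gtrsim\nu_1$ and (18) suffices. The same applies to $n=(1,1)$, because the eigenvalues are distinct. Otherwise $\nu_2\asymp\nu_1$, and one of $l=(2,1)$ and $l=(1,2)$ satisfies $l\le n$. For these choices, $c\cdot l$ equals $c_1+(c_1+c_2)$ and $-c_1+2(c_1+c_2)$, respectively. The bound then follows from (16).

Since $\delta^2/\nu+\nu^2\lesssim\nu_1$, this bound and (18) give

$$F\gtrsim(\delta^2/\nu+\nu^2)\,|w|^2.$$

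For the reverse inequality, take $c=(\nu_2,-\nu_1)$. Then $\bar c=0$ and $|w|^2\asymp\nu_1\nu_2\nu$. By (7) and (17),

$$F\le\nu_1\nu_2\delta^2+F_3\lesssim(\delta^2/\nu+\nu^2)\,|w|^2.\qquad∎$$
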